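\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\bm}{\mathbf m}
\newcommand{\br}{\mathbf r}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\Lt}{\mathcal L_2}

\title{A Short Proof of Exponential Stability for the\\
Landau--Lifshitz Equation with Affine Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetization in a wire of length $L$ with damping $\nu$ is modelled by the
one-dimensional Landau--Lifshitz equation, taken here with exchange energy only
and Neumann boundary conditions. A theorem of Chow and Morris states that an
additive proportional control with gain $k>8\nu L^4$ makes a chosen constant
equilibrium globally exponentially stable in the $H^1$-norm. A shorter proof is
given, using two energy identities and the Cauchy--Schwarz inequality. It works
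for every $k>0$, and bounds the error at time $t$ by
$(1+\sqrt{\nu t/2})e^{-kt}$ times the initial error. The bound holds for strong
solutions and for weak solutions satisfying the energy inequality. The latter
exist for every initial state in $H^1$.
\end{abstract}

\noindent\emph{Key words:} Energy estimates, Exponential stability,
Landau--Lifshitz equation, Nonlinear control systems, Proportional control

\section{Introduction}

A ferromagnetic wire whose only energy is exchange energy can rest with its
magnetization pointing uniformly in any direction. The Landau--Lifshitz equation
for the wire therefore has a sphere of equilibria, and a control is needed to
select one of them. Chow and Morris \cite{CM} select the equilibrium $\br$ by
adding the term $k(\br-\bm)$ to the equation for the magnetization $\bm$. Their
main result \cite[Theorem~10]{CM} is that $\br$ is globally exponentially stable
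in the $H^1$-norm if $k>8\nu L^4$, where $\nu$ is the damping and $L$ is the
length of the wire.

The proof in \cite{CM} uses the squared $H^1$-norm of the error as a Lyapunov
function and rests on four lemmas. The derivative of this function contains one
term of indefinite sign. That term is integrated by parts, estimated with a
Poincar\'e-type inequality for $\bm\times\bm_x$, split by Young's inequality, and
absorbed by the damping and the control. The absorption is what restricts $k$.
The same proof appears in \cite[Theorems~11 and~12]{CM2}, and no other proof is
known to the author. In \cite{Chow} the corresponding term is estimated directly
by the Cauchy--Schwarz inequality. That paper concerns local stability for a
different system, in which the control enters as an applied field.

The observation made here is that the indefinite term does not have to be
absorbed. Multiplying the error by $e^{kt}$ removes the control term. The
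derivative in $x$ of the rescaled error then obeys the usual dissipation law for
exchange energy \cite[Chapter~6]{GD}, and the total dissipation limits how much
the rescaled error itself can grow. The cross product cancellations involved are
already present in \cite{CM} and are rederived below. The combined Lyapunov
function, the Poincar\'e-type inequality, the integration by parts leading to it,
Young's inequality and the restriction on the positive gain are all dispensed
with. This also closes a gap in \cite{CM}, since the Poincar\'e-type inequality
stated there fails when $L<1/(4\pi)$.

Notation is fixed in Section~\ref{secLL}. Section~\ref{secControl} begins with
the short proof (Theorem~\ref{thmMain}), and continues with a bound having
prefactor one and the extension to weak solutions. Section~\ref{secExample}
tests the constants on explicit examples.

\section{Landau--Lifshitz Equation}\label{secLL}

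Let $L>0$ and $\nu\ge0$. Without control, the magnetization
$\bm(x,t)\in\mathbb R^3$, $0\le x\le L$, satisfies $\bm_t=f(\bm)$, where
subscripts denote derivatives and
\[
f(\bm)=\bm\times\bm_{xx}-\nu\,\bm\times(\bm\times\bm_{xx}).
\]
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm
of $\Lt^3=\Lt([0,L];\mathbb R^3)$. The same brackets denote the pairing of the
Sobolev space $H^1=H^1([0,L];\mathbb R^3)$ with its dual $(H^1)'$, and
$\|\bv\|_{H^1}^2=\|\bv\|^2+\|\bv_x\|^2$. The Neumann boundary conditions are
built into the domain of $f$,
\[
D=\{\bv\in H^2:\ \bv_x(0)=\bv_x(L)=\mathbf 0\}.
\]
The set of constant unit vectors is denoted by $E$. Each of them is an
equilibrium.

Two standard facts about functions of time are recalled. The first justifies
differentiating norms. The second is needed only to construct weak solutions.

\begin{thm}[{\cite[Chapter~III, Lemma~1.2]{Temam}}]\label{thmChain}
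If $\bv\in\Lt(0,T;H^1)$ and $\bv_t\in\Lt(0,T;(H^1)')$, then
$\bv\in C([0,T];\Lt^3)$ and $\|\bv\|^2$ is absolutely continuous with derivative
$2\langle\bv_t,\bv\rangle$. If $\bv\in\Lt(0,T;D)$ and $\bv_t\in\Lt(0,T;\Lt^3)$,
then $\bv\in C([0,T];H^1)$ and $\|\bv_x\|^2$ is absolutely continuous with
derivative $-2\langle\bv_t,\bv_{xx}\rangle$.
\end{thm}

\begin{thm}[{\cite[Corollary~4]{Simon}}]\label{thmCompact}
A sequence that is bounded in $\mathcal L_\infty(0,T;H^1)$, with time derivatives
bounded in $\Lt(0,T;(H^1)')$, has a subsequence converging uniformly on
$[0,L]\times[0,T]$.
\end{thm}

\section{Controller Analysis}\label{secControl}

For $\br\in E$ and $k>0$, the closed-loop system of \cite{CM} is
\begin{equation}\label{eqCL}
\bm_t=f(\bm)+k(\br-\bm),\qquad
\bm_x(0,t)=\bm_x(L,t)=\mathbf 0,\qquad \bm(\cdot,0)=\bm_0 .
\end{equation}
This control does not preserve the length of $\bm$, and the initial state may be
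any element of $H^1$. A \emph{strong solution} on $[0,T]$ is a function
$\bm\in\Lt(0,T;D)$ with $\bm_t\in\Lt(0,T;\Lt^3)$ that satisfies (\ref{eqCL})
almost everywhere. The calculation in \cite{CM} is carried out for solutions with
values in $D$, and strong solutions are accordingly treated first.

\begin{thm}\label{thmMain}
Let $\br\in E$, $k>0$ and $\bm_0\in H^1$. Every strong solution of (\ref{eqCL})
satisfies, throughout its interval of existence,
\begin{equation}\label{eqMain}
\|\bm(t)-\br\|_{H^1}\le\Bigl(1+\sqrt{\nu t/2}\Bigr)e^{-kt}\,\|\bm_0-\br\|_{H^1}.
\end{equation}
\end{thm}

\begin{proof}
Set $\bz=e^{kt}(\bm-\br)$ and $\bg=\bm\times\bz_{xx}$, so that (\ref{eqCL})
becomes
\begin{equation}\label{eqZ}
\bz_t=\bg-\nu\,\bm\times\bg .
\end{equation}
Since $\bz_{xx}\cdot\bg=0$ and $\bz_{xx}\cdot(\bm\times\bg)=-|\bg|^2$, pairing
(\ref{eqZ}) with $-2\bz_{xx}$ and integrating in time gives
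\begin{equation}\label{eqEnergy}
\|\bz_x(t)\|^2+2\nu\int_0^t\|\bg\|^2\,d\tau=\|\bz_x(0)\|^2 .
\end{equation}
Next, $\bg=(\bm\times\bz_x)_x$ because $\bm_x$ and $\bz_x$ are parallel. By the
boundary conditions,
\begin{equation}\label{eqG}
\langle\bg,\bv\rangle=-\langle\bm\times\bz_x,\bv_x\rangle
\qquad\text{for all }\bv\in H^1,
\end{equation}
and in particular $\langle\bg,\bz\rangle=0$. Since $\bm\times\bz=\br\times\bz$,
pairing (\ref{eqZ}) with $2\bz$ gives
\begin{equation}\label{eqL2}
\frac{d}{dt}\|\bz\|^2=2\nu\langle\br\times\bz,\bg\rangle\le2\nu\|\bz\|\,\|\bg\| .
\end{equation}
Thus $\frac{d}{dt}(\varepsilon+\|\bz\|^2)^{1/2}\le\nu\|\bg\|$ for every
$\varepsilon>0$. Integrate, let $\varepsilon\to0$, and use the Cauchy--Schwarz
inequality with (\ref{eqEnergy}) to obtain
\[
\|\bz(t)\|\le\|\bz(0)\|+\nu\int_0^t\|\bg\|\,d\tau
\le\|\bz(0)\|+\sqrt{\nu t/2}\,\|\bz_x(0)\| .
\]
Also $\|\bz_x(t)\|\le\|\bz_x(0)\|$ by (\ref{eqEnergy}). The triangle inequality
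in $\mathbb R^2$ now gives
$\|\bz(t)\|_{H^1}\le\|\bz(0)\|_{H^1}+\sqrt{\nu t/2}\,\|\bz_x(0)\|$, and
(\ref{eqMain}) follows.
\end{proof}

For any $0<\alpha<k$, the inequality $2(k-\alpha)t\le e^{2(k-\alpha)t}$ turns
(\ref{eqMain}) into
\[
\|\bm(t)-\br\|_{H^1}\le
\Bigl(1+\tfrac12\sqrt{\tfrac{\nu}{k-\alpha}}\Bigr)e^{-\alpha t}\,
\|\bm_0-\br\|_{H^1}.
\]
The constants do not depend on $\bm_0$ or on $L$. Hence $\br$ is globally
exponentially stable in the $H^1$-norm for every $k>0$. The case $k>8\nu L^4$ is
\cite[Theorem~10]{CM}.

The argument in \cite{CM} ends with a bound that has rate $k-8\nu L^4$ and
prefactor one. Adding the two identities above gives a bound of this form, with a
rate that is shown to be optimal in Section~\ref{secExample}.

\begin{thm}\label{thmOne}
Under the assumptions of Theorem~\ref{thmMain},
\begin{equation}\label{eqOne}
\|\bm(t)-\br\|_{H^1}\le e^{-(k-\kappa)t}\,\|\bm_0-\br\|_{H^1},
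\qquad \kappa=\frac{\nu L^2}{4(L^2+\pi^2)} .
\end{equation}
\end{thm}

\begin{proof}
Let $\bw$ be $\bz$ minus its average over $[0,L]$. Expansion in cosines gives
$(1+\pi^2/L^2)\|\bw\|^2\le\|\bz\|_{H^1}^2$. By (\ref{eqG}), $\bg$ is orthogonal
to constants, so
\[
\nu\langle\br\times\bz,\bg\rangle-\nu\|\bg\|^2
\le\nu\|\bw\|\,\|\bg\|-\nu\|\bg\|^2
\le\frac{\nu}{4}\|\bw\|^2\le\kappa\|\bz\|_{H^1}^2 .
\]
Adding (\ref{eqEnergy}) to the time integral of the identity in (\ref{eqL2})
yields
\[
\|\bz(t)\|_{H^1}^2\le\|\bz(0)\|_{H^1}^2+2\kappa\int_0^t\|\bz\|_{H^1}^2\,d\tau,
\]
and Gronwall's inequality gives (\ref{eqOne}).
\end{proof}

If $32L^2(L^2+\pi^2)\ge1$, which holds for $L\ge0.057$, then
$\kappa\le8\nu L^4$ and (\ref{eqOne}) contains the final bound of \cite{CM}.
Otherwise, for $\nu>0$, that bound fails for some initial states in $H^1$; see
Section~\ref{secExample}.

It remains to supply a solution for every initial state in $H^1$. On this point
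\cite{CM} refers to \cite{AS}, which treats the uncontrolled equation, so an
argument for (\ref{eqCL}) is included. As in \cite{AS}, the energy inequality is
part of the definition. Call $\bm=\br+e^{-kt}\bz$ a \emph{weak solution} if
$\bm(0)=\bm_0$ and, with $\bg\in(H^1)'$ defined by (\ref{eqG}),
\begin{itemize}
\item $\bz\in\mathcal L_\infty(0,T;H^1)$, $\bz_t\in\Lt(0,T;(H^1)')$ and
$\nu\bg\in\Lt(0,T;\Lt^3)$ for all $T>0$;
\item equation (\ref{eqZ}) holds in $(H^1)'$ for almost all $t$, and
(\ref{eqEnergy}) holds with $\le$ in place of $=$ for all $t\ge0$.
\end{itemize}
Terms carrying the factor $\nu$ are omitted when $\nu=0$. Every global strong
solution is a weak solution. The construction below is the standard Galerkin
method; compare \cite{AS,Le}. Uniqueness is not claimed or needed.

\begin{thm}\label{thmWeak}
For any $\br\in E$, $k>0$ and $\bm_0\in H^1$, equation (\ref{eqCL}) has a weak
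solution, and every weak solution satisfies (\ref{eqMain}) and (\ref{eqOne}) for
all $t\ge0$.
\end{thm}

\begin{proof}
The derivation of (\ref{eqL2}) uses only (\ref{eqZ}), (\ref{eqG}) and the first
part of Theorem~\ref{thmChain}. Identity (\ref{eqEnergy}) was used only as an
upper bound on its left side. Both proofs above therefore apply to weak
solutions.

For existence, let $P_n$ be the orthogonal projection of $\Lt^3$ onto the space
$S_n\subset D$ of functions $\sum_{j=0}^n\mathbf a_j\cos(j\pi x/L)$,
$\mathbf a_j\in\mathbb R^3$. It has norm one on $H^1$ and on $(H^1)'$ as well.
Solve in $S_n$ the ordinary differential equation
\[
\bm^n_t=P_nf(\bm^n)+k(\br-\bm^n),\qquad\bm^n(0)=P_n\bm_0 .
\]
The associated $\bz^n$ and $\bg^n$ satisfy
$\bz^n_t=P_n(\bg^n-\nu\,\bm^n\times\bg^n)$. The projection drops out on pairing
with $\bz^n$ or $\bz^n_{xx}$, both of which lie in $S_n$. Hence (\ref{eqEnergy})
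and (\ref{eqMain}) hold for $\bm^n$, which therefore exists for all time.

On each interval $[0,T]$ these estimates bound $\bz^n$ in
$\mathcal L_\infty(0,T;H^1)$ and $\nu\bg^n$ in $\Lt(0,T;\Lt^3)$. Since $H^1$
embeds in the continuous functions, $\bm^n$ is uniformly bounded, and
(\ref{eqG}) then bounds $\bz^n_t$ in $\Lt(0,T;(H^1)')$. By
Theorem~\ref{thmCompact} and a diagonal argument, a subsequence of $\bz^n$
converges to some $\bz$ uniformly on each $[0,L]\times[0,T]$. The bounds imply
that $\bz^n_x(t)\rightharpoonup\bz_x(t)$ in $\Lt^3$ for every $t$, that
$\bz^n_t\rightharpoonup\bz_t$ and $\bg^n\rightharpoonup\bg$ in
$\Lt(0,T;(H^1)')$ with $\bg$ given by (\ref{eqG}), and that
$\nu\bg^n\rightharpoonup\nu\bg$ in $\Lt(0,T;\Lt^3)$. As $\bm^n$ converges
uniformly, $\nu\,\bm^n\times\bg^n\rightharpoonup\nu\,\bm\times\bg$.

Thus (\ref{eqZ}) holds when tested against any element of $\bigcup_nS_n$, and so,
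by density, in $(H^1)'$. The initial condition follows from $P_n\bm_0\to\bm_0$ in
$H^1$, and the energy inequality from weak lower semicontinuity of norms.
\end{proof}

\section{Examples}\label{secExample}

If $\bm_0$ is constant, then $\bm=\br+e^{-kt}(\bm_0-\br)$ solves (\ref{eqCL}).
The exponent $k$ in (\ref{eqMain}) therefore cannot be increased. For the values
$\nu=0.02$, $L=1$, $k=0.5$ simulated in \cite{CM}, the decay factor obtained
there is $e^{-0.34t}$. Theorem~\ref{thmMain} gives $(1+0.1\sqrt t)e^{-0.5t}$, and
Theorem~\ref{thmOne} gives $e^{-0.4995t}$.

The Poincar\'e-type inequality \cite[Lemma~9]{CM} reads
$\|\bm\times\bm_x\|\le4L^2\|\bm\times\bm_{xx}\|$, although its proof yields the
constant $2L$. For $\bm=(\cos\theta,\sin\theta,0)$ with $\theta=\cos(\pi x/L)$,
the two cross products are $(0,0,\theta_x)$ and $(0,0,\theta_{xx})$. The ratio of
their norms is $L/\pi$, which exceeds $4L^2$ when $L<1/(4\pi)$. By
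Theorems~\ref{thmMain} and~\ref{thmWeak}, global exponential stability holds for
these lengths nonetheless.

The last example shows that, for $\nu>0$, the constant $\kappa$ in (\ref{eqOne})
cannot be reduced in the class of weak solutions. Let $\mu=\pi^2/L^2$, let
$\mathbf e$ be a unit vector orthogonal to $\br$, and for $s>0$ take
\[
\bm_0=-\frac{\br}{2\mu}+s\cos(\pi x/L)\,\mathbf e,\qquad
\bz_0=\bm_0-\br,\qquad \bv=\bz_0-(\bz_0)_{xx}.
\]
Then $\bg_0=\bm_0\times(\bz_0)_{xx}=\frac s2\cos(\pi x/L)\,\br\times\mathbf e$
and $\br\times\bz_0=2\bg_0$. The pairings in the proof of Theorem~\ref{thmMain}
give
\[
\langle\bg_0-\nu\,\bm_0\times\bg_0,\bv\rangle
=\nu\langle\br\times\bz_0,\bg_0\rangle-\nu\|\bg_0\|^2=\nu s^2L/8 .
\]
For any weak solution starting at $\bm_0$, continuity in $\Lt^3$ and the energy
inequality imply that $\bz(t)\to\bz_0$ in $H^1$ as $t\to0$. Hence
\[
\langle\bz_t,\bv\rangle
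=-\langle\bm\times\bz_x,(\bv+\nu\,\bm\times\bv)_x\rangle\to\nu s^2L/8 .
\]
Since $\langle\bz(t),\bv\rangle$ is the $H^1$ inner product of $\bz(t)$ with
$\bz_0$, the Cauchy--Schwarz inequality gives
$\|\bz(t)\|_{H^1}\ge(1+\kappa_st+o(t))\|\bz_0\|_{H^1}$ as $t\to0$, where
\[
\kappa_s=\frac{\nu s^2L/8}{\|\bz_0\|_{H^1}^2}
=\frac{\nu s^2}{8\bigl(1+\frac1{2\mu}\bigr)^2+4(1+\mu)s^2}.
\]
As $s\to\infty$, $\kappa_s\to\kappa$, which proves the claim. In particular, if
$8\nu L^4<k<\kappa$ and $s$ is large, the $H^1$-norm of the error rises before it
decays. On very short wires a prefactor greater than one is thus unavoidable for
general initial states in $H^1$. The states used here are not of unit length, and
no optimality is claimed for that smaller class.

\section{Conclusion}

For the one-dimensional Landau--Lifshitz equation (\ref{eqCL}) with additive
proportional control, global exponential stability in the $H^1$-norm follows from
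two energy identities for the rescaled error, used one after the other. Every
positive gain suffices, and the bound does not involve the length of the wire.
The result covers strong solutions and weak solutions that satisfy the energy
inequality.

The proof relies on the factor $e^{kt}$ removing the control term. This does not
happen when the control enters as an applied magnetic field, as in the second
model of \cite{CM} and in \cite{Chow}, and that system is not treated here.

\end{document}
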